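# Multi-Objective Langevin Dynamics Collapses to Its Flattest Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective Langevin dynamics (MOO-LD) adds noise to multiple gradient descent in order to spread samples over the Pareto front. Liu, Tong and Liu showed that its stationary law concentrates near the front, and asked in what sense this law is even. We show that in high dimension it can be as uneven as possible. If one objective has smaller average curvature than the others, the stationary process follows the gradient of that objective alone, except with probability exponentially small in $\min(d,\alpha d^2)$. Here $d$ is the dimension and $\alpha$ is the temperature. No convexity is needed. If the flattest objective is strongly convex, the stationary law is exponentially close in total variation to its single-objective Gibbs measure, and the threshold $\alpha\asymp d^{-2}$ is sharp. A bound of order $1/d$ on the weight of the other objectives holds at every temperature, and extends to finite runs of the discrete algorithm. For regular strongly convex problems with any number of objectives, we also identify the zero-temperature limit as a reflected diffusion on the front. This gives a local correction of MOO-LD whose limiting law is exactly the uniform surface measure.

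## 1 Introduction

A method for profiling a Pareto front must reach the front and then cover it. Liu, Tong and Liu [1] proposed to do both by inserting the multiple gradient descent (MGD) direction into two samplers, Stein variational gradient descent and Langevin dynamics. Their theory concerns reaching the front. They left coverage open, because the MGD field is not a gradient and the stationary law has no explicit form.

Their experiments raised a second question. MOO-LD covered only a small part of the front on standard benchmarks, but did well on a convex example in dimension 100. They suggested slow burn-in and non-convexity as the causes.

In this work we determine where MOO-LD puts its mass, and find an obstruction that persists for quadratic objectives and infinite running time. MGD lowers all objectives of positive weight at one common rate. The noise raises each objective at a rate proportional to its own Laplacian. In high dimension these effects balance only when nearly all the weight is on the objectives of smallest Laplacian. Rescaling one objective by one percent can therefore move almost all the mass to one end of the front.

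We prove this collapse without convexity or any regularity of the Pareto set (Theorems 3.1–3.3). We then compute the zero-temperature law in every fixed dimension (Theorem 3.4), and show how to change the dynamics so that this law is uniform (Theorem 3.5).

## 2 Background

Let $F=(f_1,\dots,f_m):\mathbb R^d\to\mathbb R^m$ with $m\ge2$. Write $\mathcal S$ for the probability simplex and $f_\lambda=\sum_i\lambda_if_i$.

**Definition 1** (Pareto optimality). *A point is Pareto optimal if no other point is at least as good in every objective and better in one. These points form the Pareto set $\mathcal P$, and $F(\mathcal P)$ is the Pareto front.*

**Multiple Gradient Descent.** The MGD direction [3, 4] is the shortest vector in the convex hull of the gradients:
$$g^*(x)=\sum_i\lambda_i^*(x)\nabla f_i(x),\qquad \lambda^*(x)\in\arg\min_{\lambda\in\mathcal S}|\nabla f_\lambda(x)|.$$
The field $g^*$ is continuous. Our results hold for every measurable choice of $\lambda^*$. The optimality conditions are
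$$\langle\nabla f_i,g^*\rangle=|g^*|^2+s_i,\qquad s_i\ge0,\qquad \lambda_i^*s_i=0. \tag{1}$$

**Multi-Objective Langevin Dynamics.** With temperature $\alpha>0$, step size $\epsilon$ and independent standard Gaussian vectors $\zeta_n$, MOO-LD and its continuous-time version are
$$x_{n+1}=x_n-\epsilon g^*(x_n)+\sqrt{2\alpha\epsilon}\,\zeta_n, \tag{2}$$
$$dx_t=-g^*(x_t)\,dt+\sqrt{2\alpha}\,dw_t. \tag{3}$$
We write $\rho^*$ for the stationary law of (3), and $\pi_1\propto e^{-f_1/\alpha}$ for the Gibbs measure of the first objective.

**Example 1.** *Let $v$ be a unit vector, let $0\le\delta\le\frac12$, and set*
$$f_1(x)=\tfrac{1-\delta}2|x|^2,\qquad f_2(x)=\tfrac12|x-v|^2.$$
*The Pareto set is $\{sv:0\le s\le1\}$ for every $\delta$. We show in Section 5 that the zero-temperature density of $s$ is proportional to $(1-\delta s)^{d-1}$. It is uniform for $\delta=0$. For $\delta=0.01$ and $d=10^5$, the last 99% of the segment has mass at most $e^{-10}$.*

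## 3 Locating the Stationary Law of MOO-LD

Section 3.1 gives non-asymptotic bounds for general objectives. Section 3.2 identifies the zero-temperature limit and corrects it. All proofs are in the Appendix.

### 3.1 Collapse in High Dimension

**Assumption 1.** *Each $f_i$ is $C^2$ with $\|\nabla^2f_i\|_{\rm op}\le1$. For some $a\in(0,1]$ and $r\ge0$, we have $\langle\nabla f_i(x),x\rangle\ge a(|x|^2-r^2)$ for all $i$ and $x$.*

A general Hessian bound $L$ reduces to this case on replacing $(F,\alpha,\epsilon)$ by $(F/L,\alpha/L,L\epsilon)$. The field $g^*$ inherits the second condition, so $\rho^*$ exists, is unique and has Gaussian tails.

**Assumption 2.** *For some $\delta\in(0,1]$, we have $\Delta f_j\ge\Delta f_1+\delta d$ everywhere, for all $j\ge2$.*

Thus the average Hessian eigenvalue of $f_1$ is smallest by a margin $\delta$. For quadratics, some such margin exists whenever the smallest Hessian trace is attained only once. The first claim below does not use this assumption.

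**Theorem 3.1.** *Suppose Assumption 1 holds, and let $\alpha>0$ be arbitrary.*

1. *There are weights $\mu(x)\in\mathcal S$ with $|\sum_j\mu_j\nabla f_j-g^*|^2\le2\alpha m^{2/3}d^{1/3}$ everywhere and*
$$\mathbb E_{\rho^*}\sum_j\mu_j\Delta f_j\le\min_i\mathbb E_{\rho^*}\Delta f_i+5m^{2/3}d^{1/3}.$$
2. *Under Assumption 2,*
$$\mathbb E_{\rho^*}[1-\lambda_1^*]\le\frac{10m}{\delta^{3/2}d}.$$
3. *If in addition $\nabla^2f_i\succeq c_1I$ for all $i$, with $c_1>0$, and $x^{(1)}$ minimizes $f_1$, then*
$$\mathbb E_{\rho^*}|x-x^{(1)}|\le\frac1{c_1}\Big(\sqrt{\alpha d}+\frac{10m}{\delta^{3/2}d}\max_j|\nabla f_j(x^{(1)})|\Big).$$

In Claim 1, the natural scales of $|g^*|^2$ and of the Laplacians are $\alpha d$ and $d$. Both errors are of lower order when $m\ll d$. In Claim 3, $\sqrt{\alpha d}$ is the size of the thermal fluctuations. So once the temperature is low enough for the samples to be near the Pareto set, they are near a single point of it.

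The collapse also occurs in finite runs of the algorithm.

**Theorem 3.2.** *Suppose Assumptions 1 and 2 hold, $\Delta f_1$ is $c_3$-Lipschitz, and $\epsilon\le1$. Let $x_0\sim\rho_0$ have a finite second moment, and put*
$$K_0=\mathrm{KL}(\rho_0\|\pi_1)+\alpha^{-1}\big(\mathbb Ef_1(x_0)-\min f_1\big).$$
*For every $\alpha>0$ and $N\ge1$, the iterates (2) satisfy*
$$\frac1N\sum_{n=1}^N\mathbb E[1-\lambda_1^*(x_n)]\le\frac{17m}{\delta^{3/2}d}+\frac3\delta\Big(\epsilon+c_3\sqrt{\frac{2\alpha\epsilon}d}+\frac{K_0}{N\epsilon d}\Big).$$

Our main result says that, above a very low temperature, the other objectives drop out of the dynamics altogether.

**Theorem 3.3.** *There are universal constants $C_0,c>0$ with the following property. Suppose Assumptions 1 and 2 hold and*
$$\Theta:=\frac{\alpha\delta^2d^2}{2r^2+2\alpha d/a}\ \ge\ \frac{C_0m^2}{\sqrt\delta}.$$
*Then*
$$\rho^*\big(g^*\ne\nabla f_1\big)\le e^{-c\Theta}.$$
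*If also $\nabla^2f_1\succeq c_1I$ with $c_1>0$, then*
$$\|\rho^*-\pi_1\|_{\rm TV}\le c_1^{-1/2}e^{-c\Theta}.$$

For fixed $a,\delta$ and $r>0$, we have $\Theta\asymp\min(\alpha d^2,d)$. The objectives $f_2,\dots,f_m$ may be non-convex in both claims. Section 5 shows that the total variation conclusion fails when $\alpha d^2\to0$.

### 3.2 The Zero-Temperature Limit and a Uniform Sampler

We now fix the dimension and let $\alpha\to0$.

**Assumption 3.** *Each $f_i$ is $C^4$ with $c_1I\preceq\nabla^2f_i\preceq I$, where $c_1>0$. At every Pareto point, the gradients are affinely independent.*

The independence condition says that $DF$ has rank $m-1$ on $\mathcal P$. It holds after almost every linear perturbation when $d\ge\max(m,2m-3)$; see [14, Theorem 3] and the transversality result proved there.

Let $x_\lambda=\arg\min f_\lambda$, so that $\mathcal P=\{x_\lambda:\lambda\in\mathcal S\}=\{g^*=0\}$. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto $\mathbb T=(1,\dots,1)^\perp$, and put $J=\Pi\,DF$. At $x_\lambda$ define
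$$H=\nabla^2f_\lambda,\qquad B=JH^{-1}J^\top,\qquad u(\lambda)=\Pi F(x_\lambda).$$
Inverses and determinants of $B$ and $JJ^\top$ are taken on $\mathbb T$, where both are positive definite.

Implicit differentiation gives $Du=-B$. Hence $-u$ is strongly monotone on a convex neighborhood of $\mathcal S$ in its affine hull, and $u$ is a $C^3$ diffeomorphism there. Write $\Lambda=u^{-1}$ and $\mathcal D=u(\mathcal S)$. The Pareto front is a graph over the curved simplex $\mathcal D$.

We allow a correction to the drift and to the noise:
$$dx_t=(-g^*+\alpha b)(x_t)\,dt+\sqrt{2\alpha}\,\Sigma^{1/2}(x_t)\,dw_t. \tag{4}$$
Here $b$ and $\Sigma$ are bounded and Lipschitz, and $\Sigma$ is uniformly positive definite. MOO-LD is the case $b=0$, $\Sigma=I$. Let $\rho_\alpha$ be the stationary law of (4), and set
$$\beta_i=\operatorname{tr}(\Sigma\nabla^2f_i)+\langle b,\nabla f_i\rangle.$$

**Theorem 3.4.** *Suppose Assumption 3 holds. Consider the reflected equation*
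$$dU=\Pi\beta(X)\,dt+\sqrt2\,(J\Sigma^{1/2})(X)\,dW-\Pi\,d\ell,\qquad U\in\mathcal D,\quad X=x_{\Lambda(U)}, \tag{5}$$
*where each $\ell_i$ is continuous, nondecreasing, starts at zero, and grows only when $\Lambda_i(U)=0$.*

1. *Equation (5) has a pathwise unique solution and a unique stationary law $\nu$.*
2. *If the initial point of (4) converges to $X_0\in\mathcal P$ as $\alpha\to0$, then $(x_{t/\alpha})_{t\ge0}$ converges in law to $X$, uniformly on bounded time intervals.*
3. *As $\alpha\to0$, $\rho_\alpha$ converges weakly to the image of $\nu$ under $u\mapsto x_{\Lambda(u)}$.*

For MOO-LD with two objectives, (5) is a diffusion on an interval. In the coordinate $h=f_2-f_1$, its stationary density is
$$\nu(h)\propto\frac1{|\nabla h|^2}\exp\Big(\int\frac{\Delta h}{|\nabla h|^2}\,dh\Big), \tag{6}$$
with the derivatives evaluated along $\mathcal P$.

Equation (5) shows three sources of unevenness: the Laplacian drift, the variable diffusion coefficient, and the oblique reflection at the boundary. One choice of coefficients removes all three.

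**Theorem 3.5.** *Suppose Assumption 3 holds, and that at every $x_\lambda\in\mathcal P$,*
$$J\Sigma J^\top=\frac{B}{|\lambda|\det B},\qquad Jb=-\Pi\big(\operatorname{tr}(\Sigma\nabla^2f_i)\big)_{i=1}^m. \tag{7}$$
*Then, as $\alpha\to0$, the law of $F(x)$ under $\rho_\alpha$ converges weakly to the normalized surface measure on the Pareto front. The limit process $U$ depends only on the front as a subset of $\mathbb R^m$, and in particular not on $d$.*

Here $|\lambda|$ is the Euclidean norm. An explicit solution of (7) is
$$\Sigma=\frac{H^{-1}}{|\lambda|\det B},\qquad b=-J^\top(JJ^\top)^{-1}\Pi\big(\operatorname{tr}(\Sigma\nabla^2f_i)\big)_i.$$
Near $\mathcal P$, evaluate these formulas at the current point with $\lambda=\lambda^*(x)$. They are Lipschitz there by affine independence. Away from $\mathcal P$, interpolate to $(\Sigma,b)=(I,0)$ with a cutoff in $|g^*|$. The sampler then uses only first and second derivatives at its current position. For $m=2$, the scalar choice $\Sigma=2I/(|\lambda|\,|\nabla f_1-\nabla f_2|^2)$ also works.

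## 4 Related Works

**Noisy Multiple Gradient Descent.** Diffusions of the form (3) go back to Schäffler, Schultz and Weinzierl [2]. The closest work is [1], which bounds $|g^*|$ under the stationary law for strongly convex objectives. Analyses of stochastic MGD [17, 22] address convergence to Pareto stationarity and the bias of estimated directions. These results do not locate the mass within the front, and the collapse proved here occurs with exact gradients.

**Motion Along a Manifold of Equilibria.** Katzenberger [9] derived limit diffusions for processes forced onto a manifold by a smooth drift. Li, Wang and Arora [10] used this theory to explain how label noise reduces the Hessian trace of a single loss. Theorem 3.4 has the same two time scales, but $g^*$ is not smooth and $\mathcal P$ has corners. Theorems 3.1–3.3 use no small-noise limit.

**Even Coverage by Scalarization.** SURF [15] and SURFACE [16] adapt a mesh of scalarization weights to an estimate of the front, and have convergence rates. Theorem 3.5 is asymptotic, but achieves uniformity with one Markov process and no mesh.

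**Tools.** Quadratic regularization of MGD weights appears in [17]. The integration by parts behind (11) is the one used in score matching [18]. Averaged Fisher information bounds for non-convex sampling appear in [21]. Our comparison of reflected paths follows Lions and Sznitman [11]. Up to a time change, the limit generator in Theorem 3.5 is a linearized Monge–Ampère operator [19].

## 5 A Solvable Example

We return to Example 1, which satisfies Assumption 1 with $a=\frac12$ and $r=1$.

**The Limit Law.** Along the Pareto set, $\Delta h=\delta d$, $|\nabla h|=1-\delta s$ and $dh=-(1-\delta s)\,ds$. Formula (6) gives the density proportional to $(1-\delta s)^{d-1}$ in $s$. After rescaling, the successful convex experiment in [1, Appendix G] is the case $\delta=0$, where the two Laplacians agree exactly.

**Sharpness of the Rate.** On $\mathcal P$ we have $1-\lambda_1^*=(1-\delta)s/(1-\delta s)$. For fixed $\delta>0$, its mean under the limit law is asymptotic to $(1-\delta)/(\delta d)$. The order $1/d$ in Theorem 3.1 therefore cannot be improved uniformly in $\alpha$.

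**Sharpness of the Threshold.** If $\langle v,x\rangle\le0$, then
$$\langle\nabla f_2-\nabla f_1,\nabla f_1\rangle=(1-\delta)(\delta|x|^2-\langle v,x\rangle)\ge\tfrac12|\langle v,x\rangle|.$$
At such points $g^*=\nabla f_1$, and the left side equals $s_2$. Stationarity and (1) give $\mathbb E_{\rho^*}s_2\le\alpha d$. Hence
$$\rho^*\big(\langle v,x\rangle<-\eta\sqrt\alpha\big)\le 2d\sqrt\alpha/\eta.$$
The same event has $\pi_1$-probability $\frac12-O(\eta)$. Thus $\liminf\|\rho^*-\pi_1\|_{\rm TV}\ge\frac12$ whenever $\alpha d^2\to0$.

## 6 Conclusion, Limits, and Open Questions

Isotropic noise does not make MGD explore the front evenly. It selects objectives by their Laplacians, and under a curvature gap it reduces MOO-LD to single-objective Langevin dynamics. A local second-order correction restores exact uniformity at zero temperature.

We have not treated MOO-SVGD, or the box constraints in the benchmarks of [1]. Theorems 3.4 and 3.5 require strong convexity and give no rate. It remains open to prove non-asymptotic guarantees for a discretization of the corrected sampler, and to describe the high-dimensional law fully when the flattest objective changes along the front.

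## References

[1] X. Liu, X. T. Tong, Q. Liu. Profiling Pareto front with multi-objective Stein variational gradient descent. *NeurIPS*, 2021.

[2] S. Schäffler, R. Schultz, K. Weinzierl. Stochastic method for the solution of unconstrained vector optimization problems. *J. Optim. Theory Appl.* 114, 2002.

[3] J. Fliege, B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.* 51, 2000.

[4] J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *C. R. Math.* 350, 2012.

[5] V. I. Bogachev, M. Röckner. Regularity of invariant measures on finite and infinite dimensional spaces and applications. *J. Funct. Anal.* 133, 1995.

[6] M. Muratori, G. Savaré. Gradient flows and evolution variational inequalities in metric spaces. I. *J. Funct. Anal.* 278, 2020.

[7] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

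[8] D. Bakry, M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123, 1996.

[9] G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.* 19, 1991.

[10] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

[11] P.-L. Lions, A.-S. Sznitman. Stochastic differential equations with reflecting boundary conditions. *Comm. Pure Appl. Math.* 37, 1984.

[12] Z.-Q. Chen. On reflecting diffusion processes and Skorokhod decompositions. *Probab. Theory Related Fields* 94, 1993.

[13] M. Fukushima, M. Tomisaki. Construction and decomposition of reflecting diffusions on Lipschitz domains with Hölder cusps. *Probab. Theory Related Fields* 106, 1996.

[14] N. Hamada, S. Ichiki. Simpliciality of strongly convex problems. arXiv:1912.09328.

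[15] L. Jiang, C. Huang, L. Chen. SURF: Steering the scalarization weight to uniformly traverse the Pareto front. arXiv:2605.20619.

[16] L. Jiang, P. Sattigeri, L. Chen. SURFACE: Preference distribution matching on Pareto fronts via scalarization steering. arXiv:2611.17484.

[17] H. Fernando, H. Shen, M. Liu, S. Chaudhury, K. Murugesan, T. Chen. Mitigating gradient bias in multi-objective learning. arXiv:2210.12624.

[18] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR* 6, 2005.

[19] L. Caffarelli, C. Gutiérrez. Properties of the solutions of the linearized Monge–Ampère equation. *Amer. J. Math.* 119, 1997.

[20] A. Yu. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. *Math. USSR Sb.* 39, 1981.

[21] K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, M. Zhang. Towards a theory of non-log-concave sampling. *COLT*, 2022.

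[22] S. Liu, L. N. Vicente. The stochastic multi-gradient algorithm for multi-objective optimization and its application to supervised machine learning. arXiv:1907.04472.

## A Proofs

We first construct a Lipschitz approximation of $g^*$ whose divergence can be controlled. It is used only in the analysis.

Put $k=m-1$, $p=\nabla f_1$ and $h_j=f_j-f_1$. Let $G$ be the $d\times k$ matrix with columns $\nabla h_2,\dots,\nabla h_m$. For $\tau>0$, let $\theta(x)$ minimize
$$\tfrac12|p+G\theta|^2+\tau\sum_{j\ge2}\big(\tfrac12\theta_j^2-\theta_j\big)\quad\text{over }\theta\ge0,\ \textstyle\sum_j\theta_j\le1. \tag{8}$$
Set $q=\sum_j\theta_j$, $\mu=(1-q,\theta)\in\mathcal S$ and $g=p+G\theta$.

**Lemma A.1.** *Under Assumption 1:*

1. *$1-\lambda_1^*\le2q$, and $|g-g^*|^2\le|g|^2-|g^*|^2\le2\tau q$.*
2. *$q>0$ if and only if $\sigma_j:=\langle\nabla h_j,p\rangle<\tau$ for some $j\ge2$.*
3. *$g$ is locally Lipschitz, and almost everywhere*
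$$\Big|\nabla\cdot g-\sum_i\mu_i\Delta f_i\Big|\le k\Big(1+\frac{|g|}{\sqrt\tau}\Big)1_{q>0}.$$

*Proof.* **Claim 1.** By (1), $\langle g,g^*\rangle\ge|g^*|^2$, so $|g-g^*|^2\le|g|^2-|g^*|^2$. Comparing $\theta$ with $(\lambda_j^*)_{j\ge2}$ in (8) gives
$$\tfrac12|g|^2-\tau q\le\tfrac12|g^*|^2-\tfrac\tau2(1-\lambda_1^*).$$
Both remaining inequalities follow.

**Claim 2.** The point $\theta=0$ is optimal exactly when all the partial derivatives $\sigma_j-\tau$ there are nonnegative.

**Claim 3.** Problem (8) is $\tau$-strongly convex with $C^1$ coefficients, so $\theta$ is locally Lipschitz. For each face of the feasible simplex, the minimizer over its affine hull is a $C^1$ function of $x$. It equals $\theta$ on the set where $\theta$ lies in the relative interior of that face, so their derivatives agree almost everywhere on that set.

Fix a face, and let the columns of $O$ be an orthonormal basis of its direction space. Put
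$$M=O(O^\top G^\top GO+\tau I)^{-1}O^\top,$$
with $M=0$ for a vertex. Let $H_\mu=\sum_i\mu_i\nabla^2f_i$, and let $Y$ have columns $\nabla^2h_j\,g$. Differentiating $O^\top(G^\top g+\tau(\theta-\mathbf 1))=0$ gives $D\theta=-M(G^\top H_\mu+Y^\top)$. Therefore
$$\nabla\cdot g=\operatorname{tr}H_\mu-\operatorname{tr}(GMG^\top H_\mu)-\operatorname{tr}(GMY^\top).$$
The singular value decomposition of $GO$ shows that $0\preceq GMG^\top\preceq I$ and $\|GM\|_{\rm op}\le1/(2\sqrt\tau)$. The matrix $GMG^\top$ has rank at most $k$, and each column of $Y$ has norm at most $2|g|$. The last two traces are thus bounded by $k$ and $k|g|/\sqrt\tau$. Both vanish when $q=0$. $\square$

### Proof of Theorem 3.1

Expectations are under $\rho^*$. Stationarity applied to $f_i$, together with (1), gives
$$\mathbb E|g^*|^2\le\mathbb E\langle\nabla f_i,g^*\rangle=\alpha\mathbb E\Delta f_i\le\alpha d. \tag{9}$$

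We use the following theorem of Bogachev and Röckner [5]. If a probability measure $\rho$ is stationary for $\Delta+\langle V,\nabla\rangle$ and $V\in L^2(\rho)$, then $\rho$ has a density with $\sqrt\rho\in H^1$, and $\int|\nabla\log\rho|^2d\rho\le\int|V|^2d\rho$.

So $\xi=-\alpha\nabla\log\rho^*$ satisfies $\mathbb E|\xi|^2\le\mathbb E|g^*|^2$. Integration by parts with a cutoff gives
$$\mathbb E\langle V,\xi\rangle=\alpha\mathbb E\,\nabla\cdot V \tag{10}$$
whenever $V$ is locally Lipschitz and both $V$ and $\nabla\cdot V$ have polynomial growth. Taking $V=g$,
$$2\alpha\mathbb E\,\nabla\cdot g+\mathbb E|\xi-g|^2=\mathbb E|g|^2+\mathbb E|\xi|^2\le2\alpha\mathbb E\Delta f_i+2\tau\mathbb Eq.$$
Lemma A.1 now yields, for every $i$,
$$\mathbb E\Big[\sum_j\mu_j\Delta f_j-\Delta f_i\Big]+\frac{\mathbb E|\xi-g|^2}{2\alpha}\le\frac\tau\alpha\mathbb Eq+kZ, \tag{11}$$
where
$$Z:=\mathbb E\Big[\Big(1+\frac{|g|}{\sqrt\tau}\Big)1_{q>0}\Big]\le1+\sqrt{\alpha d/\tau+2}.$$

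**Claim 1.** Take $\tau=\alpha\eta$ with $\eta=m^{2/3}d^{1/3}$. The pointwise bound follows from Lemma A.1. If $m\le d$, then $m\le\eta$ and $m\sqrt{d/\eta}=\eta$, so the right side of (11) is at most $5\eta$. If $m>d$, use $|\Delta f_i|\le d\le\eta$.

**Claim 2.** Put $\Gamma=\delta d$, and take $\tau=\alpha\Gamma/4$ and $i=1$. Then (11) becomes
$$\tfrac34\Gamma\,\mathbb Eq+\frac1{2\alpha}\mathbb E|\xi-g|^2\le kZ. \tag{12}$$
Now use $Z\le(1+\sqrt6)/\sqrt\delta$ and $1-\lambda_1^*\le2q$.

**Claim 3.** For fixed $x$, strong convexity of $f_{\lambda^*(x)}$ gives
$$c_1|x-x^{(1)}|\le|g^*(x)|+(1-\lambda_1^*(x))\max_j|\nabla f_j(x^{(1)})|.$$
Take expectations, and apply (9) and Claim 2. $\square$

### Proof of Theorem 3.2

We may assume $K_0\le N\epsilon d$, since otherwise the bound exceeds one. Write $\mathrm{Ent}(\rho)=\int\rho\log\rho$ and $I(\rho)=\int|\nabla\log\rho|^2d\rho$. For measures $\nu,\rho$ with finite second moments, and $\nu_s=\nu*\mathcal N(0,2sI)$, we have
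$$s^2I(\nu_s)+2s\big(\mathrm{Ent}(\nu_s)-\mathrm{Ent}(\rho)\big)\le W_2^2(\nu,\rho).$$
This is the regularization estimate for gradient flows in [6], applied to the heat flow as the Wasserstein gradient flow of the entropy [7].

Let $\rho_n$ be the law of $x_n$. Put $\gamma_n=\mathbb E|g^*(x_n)|^2$ and $E_n=\mathbb Ef_1(x_n)-\min f_1$. Apply the estimate with $s=\alpha\epsilon$, $\rho=\rho_n$, and $\nu$ the law of $x_n-\epsilon g^*(x_n)$:
$$\alpha^2I(\rho_{n+1})\le\gamma_n+\frac{2\alpha}\epsilon\big(\mathrm{Ent}(\rho_n)-\mathrm{Ent}(\rho_{n+1})\big). \tag{13}$$

By (1), the descent step lowers $\mathbb Ef_1$ by at least $\epsilon(1-\epsilon/2)\gamma_n$. The noise step raises it by $\alpha\epsilon S_n$, where $S_n$ is the time average of $\mathbb E\Delta f_1$ along the heat flow. With $\omega=c_3\sqrt{2\alpha\epsilon d}$,
$$S_n\le\min\{d,\ \mathbb E\Delta f_1(x_{n+1})+\omega\}.$$
Since $(1-\epsilon/2)(1+\epsilon)\ge1$, summing gives
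$$\sum_{n<N}\gamma_n\le(1+\epsilon)\Big(\alpha\sum_{n<N}S_n+\frac{E_0-E_N}\epsilon\Big). \tag{14}$$

Let $\bar{\mathbb E}$ denote expectation under $\frac1N\sum_{n=1}^N\rho_n$. We have $\gamma_N\le\mathbb E|\nabla f_1(x_N)|^2\le2E_N$. Also, $E_n+\alpha\mathrm{Ent}(\rho_n)$ equals $\alpha\mathrm{KL}(\rho_n\|\pi_1)$ plus a constant. Hence (13) and (14) imply
$$\frac1{2\alpha N}\sum_{n=1}^N\big(\alpha^2I(\rho_n)+\gamma_n\big)\le\bar{\mathbb E}\Delta f_1+\omega+\epsilon d+\frac{K_0}{N\epsilon}.$$
Integration by parts and Lemma A.1 give
$$2\alpha\mathbb E_{\rho_n}\nabla\cdot g\le\alpha^2I(\rho_n)+\gamma_n+2\tau\mathbb E_{\rho_n}q.$$
With $\tau=\alpha\Gamma/4$, we obtain
$$\tfrac34\Gamma\,\bar{\mathbb E}q\le k\Big(1+\frac{\bar{\mathbb E}|g|}{\sqrt\tau}\Big)+\omega+\epsilon d+\frac{K_0}{N\epsilon}.$$
Finally, (14) with $N+1$ in place of $N$ gives $\bar{\mathbb E}|g^*|^2\le6\alpha d$, so $\bar{\mathbb E}|g|^2/\tau\le26/\delta$. The result follows from $1-\lambda_1^*\le2q$ and $\frac83(1+\sqrt{26})<17$. $\square$

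### Proof of Theorem 3.3

Keep $\tau=\alpha\Gamma/4$. The error term $Z$ in (12) is supported on $\{q>0\}$. We will bound $Z$ by a small multiple of itself plus an exponentially small term. Throughout, $\lesssim$ hides universal constants.

Write $z=\xi-g$, so that $\xi=p+G\theta+z$. By (12),
$$\mathbb Eq\lesssim kZ/\Gamma,\qquad\mathbb E|z|^2\lesssim\alpha kZ. \tag{15}$$
Put $R^2=2r^2+2\alpha d/a$. Then $\Theta=\alpha\Gamma^2/R^2\le d/2$.

**Step 1: tails.** Let $\Phi=\exp(a|x|^2/4\alpha)$. The generator $\mathcal L$ of (3) satisfies
$$\mathcal L\Phi\le-\frac{a^2}{4\alpha}(|x|^2-R^2)\Phi.$$
The Foster–Lyapunov bound gives $\mathbb E[(|x|^2-R^2)_+\Phi]\le R^2e^{aR^2/4\alpha}$. Since $aR^2/4\alpha\ge d/2$,
$$\mathbb E\big[|x|^21_{|x|>2R}\big]\le\tfrac43R^2e^{-d}.$$
Set $y=2(|x|+r)/R$. Every $f_i$ has a minimizer in $\{|x|\le r\}$, so $|p|\le Ry/2$ and $|\nabla h_j|\le Ry$. For any function $0\le\psi\le1$, splitting at $|x|=2R$ gives
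$$\mathbb E[y^2\psi]\le36\,\mathbb E\psi+12e^{-d},\qquad\mathbb E[y\psi]\le6\,\mathbb E\psi+2e^{-d}. \tag{16}$$

**Step 2: the probability that $q>0$.** Let $\kappa=\Theta/2000$, and take $C_0$ large enough that $\kappa\ge1$. Put $\eta=1/(e^\kappa-1)$. Define $\varphi(s)=\eta(e^s-1)$ on $[0,\kappa]$, extended by $0$ on the left and $1$ on the right. Then $0\le\varphi'\le\varphi+\eta$. Set
$$\mathcal E=kZ/\Theta+e^{-\kappa},$$
and note that $\eta+de^{-d}\lesssim e^{-\kappa}$.

For $j\ge2$, let $\chi_j=\varphi(\kappa(2-\sigma_j/\tau))$. It equals one where $\sigma_j\le\tau$, and vanishes where $\sigma_j\ge2\tau=\alpha\Gamma/2$. Since $|\nabla\sigma_j|\le2Ry$, the field $V=\chi_j\nabla h_j$ satisfies
$$\alpha\nabla\cdot V\ge\alpha\Gamma\chi_j-\frac{8\kappa R^2}\Gamma y^2(\chi_j+\eta),$$
$$\langle V,\xi\rangle\le\tfrac12\alpha\Gamma\chi_j+R^2y^2q+\chi_jRy|z|.$$
Apply (10) and divide by $\alpha\Gamma$:
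$$\tfrac12\mathbb E\chi_j\le\tfrac8{2000}\mathbb E[y^2(\chi_j+\eta)]+\frac\Gamma\Theta\mathbb E[y^2q]+\frac{\mathbb E[\chi_jy|z|]}{\sqrt{\alpha\Theta}}.$$
The last term is at most $\frac1{2000}\mathbb E[y^2\chi_j]+500\,\mathbb E|z|^2/(\alpha\Theta)$. Use (15) and (16). The resulting coefficient of $\mathbb E\chi_j$ on the right is $9\cdot36/2000<\frac14$, so $\mathbb E\chi_j\lesssim\mathcal E$. By Claim 2 of Lemma A.1,
$$\rho^*(q>0)\lesssim k\mathcal E. \tag{17}$$

**Step 3: large gradients.** Let $P=\sqrt{\alpha d}$ and $\chi=\varphi(\kappa(|p|/P-2))$. It vanishes for $|p|\le2P$ and equals one for $|p|\ge3P$. For $V=\chi p/|p|$, using $\kappa\le d/2$,
$$\alpha\nabla\cdot V\le\chi\frac{P^2}{|p|}+\frac P2(\chi+\eta)\le\tfrac12\chi|p|+\tfrac12P\eta,$$
$$\langle V,\xi\rangle\ge\chi|p|-Ryq-\chi|z|\ge\tfrac34\chi|p|-Ryq-\frac{|z|^2}{2P}.$$
We have $R/P=\Gamma/\sqrt{\Theta d}\le\Gamma/\Theta$. Thus (10), (15) and (16) give
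$$\mathbb E[\chi|p|]/P\lesssim\mathcal E. \tag{18}$$

**Step 4: closing the estimate.** We have $|g|\le|p|+\sqrt{2\tau}$, $\sqrt\tau=P\sqrt\delta/2$, and $|p|1_{q>0}\le3P1_{q>0}+\chi|p|$. By (17) and (18),
$$Z\lesssim\frac{k\mathcal E}{\sqrt\delta}=\frac{k^2}{\sqrt\delta\,\Theta}Z+\frac k{\sqrt\delta}e^{-\kappa}.$$
Since $Z$ is finite, the first term can be absorbed when $C_0$ is large. Hence $kZ\lesssim\Theta e^{-\kappa}$. Where $q=0$, Lemma A.1 gives $g^*=\nabla f_1$. Since $\rho^*(q>0)\le Z$, the first claim follows.

**Step 5: total variation.** Let $\psi=d\rho^*/d\pi_1$, so that $\alpha\nabla\log\psi=p-\xi=-G\theta-z$. Using $R\le\sqrt\alpha\,\Gamma$,
$$\alpha\int|\nabla\psi|\,d\pi_1\le R\,\mathbb E[yq]+\mathbb E|z|\lesssim\sqrt\alpha\,\big(kZ+de^{-d}+\sqrt{kZ}\big).$$
The measure $\pi_1$ is $(c_1/\alpha)$-strongly log-concave. The isoperimetric inequality of [8] therefore implies
$$\int|\psi-1|\,d\pi_1\le3\sqrt{\alpha/c_1}\int|\nabla\psi|\,d\pi_1.$$
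For $C_0$ large, both claims hold with $c=1/6000$. $\square$

### Proof of Theorem 3.4

The rescaled process $X^\alpha_t=x_{t/\alpha}$ solves
$$dX^\alpha=(-\alpha^{-1}g^*+b)\,dt+\sqrt2\,\Sigma^{1/2}dW.$$
An equation with bounded measurable drift and a bounded, Lipschitz, uniformly elliptic diffusion coefficient has a unique strong solution [20]. By localization, we may therefore drive all the $X^\alpha$ with one Brownian motion. We allow random initial points, independent of $W$, that converge in probability to a $\mathcal P$-valued $X_0$.

Put $U^\alpha=\Pi F(X^\alpha)$ and $\ell_i^\alpha(t)=\alpha^{-1}\int_0^ts_i(X^\alpha)\,dt'$. By Itô's formula and (1),
$$df_i(X^\alpha)=-\alpha^{-1}|g^*|^2dt-d\ell_i^\alpha+\beta_i\,dt+\sqrt2\,\nabla f_i^\top\Sigma^{1/2}dW. \tag{19}$$
The first term is the same for all $i$, so $\Pi$ removes it:
$$dU^\alpha=\Pi\beta(X^\alpha)\,dt+\sqrt2\,(J\Sigma^{1/2})(X^\alpha)\,dW-\Pi\,d\ell^\alpha. \tag{20}$$
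Strong convexity gives $|x-x_{\lambda^*(x)}|\le|g^*(x)|/c_1$. Consequently, for small $\eta$,
$$|g^*(x)|\le\eta\ \Longrightarrow\ |\Lambda(\Pi F(x))-\lambda^*(x)|+|x-x_{\Lambda(\Pi F(x))}|\le C\eta. \tag{21}$$
Constants $C$ in this proof do not depend on $\alpha$ or $\eta$. Fix a time horizon $T$.

**Step 1: the process stays near $\mathcal P$.** Let $\Psi(x)=\min_{\lambda\in\mathcal S}(f_\lambda(x)-\min f_\lambda)$. Then
$$\tfrac12|g^*|^2\le\Psi\le\tfrac1{2c_1}|g^*|^2,$$
and $\Psi$ has compact sublevel sets. The smooth functions
$$\Psi_n(x)=-\frac1n\log\int_{\mathcal S}e^{-n(f_\lambda(x)-\min f_\lambda)}d\lambda$$
converge to $\Psi$ locally uniformly. Their gradients lie in the convex hull of the $\nabla f_i$, so $\langle\nabla\Psi_n,g^*\rangle\ge|g^*|^2$.

Given $\eta>0$, choose $n$ with $|\Psi_n-\Psi|\le\eta$ on $\{\Psi\le5\eta\}$, and put $\psi=(\Psi_n-2\eta)_+$. On this set, $\psi>0$ implies $|g^*|^2\ge2c_1\eta$. The generator of $X^\alpha$ applied to $\psi^3$ is therefore at most
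$$-6c_1\eta\,\psi^2/\alpha+C_\eta\psi\le C'_\eta\alpha.$$
Starting from $\{\Psi\le\eta\}$, where $\psi=0$, the probability of reaching $\{\Psi=5\eta\}$ by time $T$ is at most $C'_\eta\alpha T/(2\eta)^3$. Hence $\sup_{t\le T}|g^*(X_t^\alpha)|\to0$ in probability.

**Step 2: the projections are Cauchy.** On a compact neighborhood of $\mathcal D$, define
$$Q(u,u')=\langle\Lambda(u')-\Lambda(u),\,u-u'\rangle.$$
Strong monotonicity gives $Q\asymp|u-u'|^2$. Since $D\Lambda=-B^{-1}$ is symmetric,
$$\nabla_uQ=2(\Lambda(u')-\Lambda(u))+O(Q). \tag{22}$$

Take two temperatures, with processes $(X,U,\ell)$ and $(X',U',\ell')$. Stop them at the first time $\varsigma$ at which $|g^*|\ge\eta$ for either one. Before $\varsigma$, (21) gives $|X-X'|\le C(|U-U'|+\eta)$.

Apply Itô's formula to $Q(U,U')$ in the variables $(e,u')=(u-u',u')$. The first and second derivatives in $u'$ alone are $O(|e|^2)$. Those with exactly one derivative in $e$ are $O(|e|)$. Apart from reflection, the drift and diffusion coefficients of $U-U'$ are $O(|e|+\eta)$. All these terms together contribute at most $C(Q+\eta)\,dt$ to the drift.

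By (22), the contribution of $\ell_i$ is
$$\big(2\Lambda_i(U)-2\Lambda_i(U')+O(Q)\big)\,d\ell_i\le C(Q+\eta)\,d\ell_i.$$
Indeed, $\ell_i$ grows only where $\lambda_i^*(X)=0$, so (21) gives $\Lambda_i(U)\le C\eta$ there. It also gives $\Lambda_i(U')\ge-C\eta$ at all times before $\varsigma$. The same argument applies to $\ell_i'$.

Put $A_t=t+\sum_i(\ell_i+\ell_i')(t)$. We have shown that $e^{-CA}(Q+\eta)$, stopped at $\varsigma$, is a nonnegative local supermartingale. Equation (19) gives $\mathbb EA_{T\wedge\varsigma}\le C(1+T)$. With probability tending to one as the two temperatures go to zero, $Q\le\eta$ initially and $\varsigma>T$. The maximal inequality and Markov's inequality now give, for every $K>0$,
$$\limsup_{\alpha,\alpha'\to0}\mathbb P\Big(\sup_{t\le T}|U_t-U_t'|^2>Ce^{CK}\sqrt\eta\Big)\le2\sqrt\eta+\frac{C(1+T)}K.$$
Choose $K$ large and then $\eta$ small. This shows that $U^\alpha$ is Cauchy in probability, uniformly on $[0,T]$.

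**Step 3: identifying the limit.** Call the limit $U$. By Step 1 and (21), $U$ lies in $\mathcal D$, $X^\alpha\to x_{\Lambda(U)}$, and $\lambda^*(X^\alpha)\to\Lambda(U)$, uniformly in probability. The two integrals in (20) converge, so $\Pi\ell^\alpha$ converges too.

Pass to an almost surely convergent subsequence. Each path admits a finite partition of $[0,T]$ into intervals on each of which some fixed coordinate $\Lambda_j(U)$ is at least $1/(2m)$. On such an interval, $\ell_j^\alpha$ is constant for small $\alpha$. The increments of $\ell_i^\alpha$ there are those of $\ell_i^\alpha-\ell_j^\alpha$, which converge uniformly.

Thus $\ell^\alpha$ converges uniformly to a continuous nondecreasing process $\ell$. Each $\ell_i$ is constant on every compact interval where $\Lambda_i(U)>0$. So $U$ solves (5).

The calculation of Step 2 with $\eta=0$ applies to any two solutions of (5). It gives pathwise uniqueness and continuous dependence on the initial point. By the Yamada–Watanabe theorem, the solution is unique in law, and it is a Markov process. This proves Claim 2 and the first part of Claim 1.

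**Step 4: stationary laws.** The semimartingale $\Lambda_i(U)$ has a strictly positive quadratic variation rate. By the occupation time formula, it spends zero time at $0$. So no stationary law charges $\partial\mathcal D$.

In the connected interior of $\mathcal D$, the diffusion killed at the boundary is uniformly elliptic with Lipschitz coefficients, and has a strictly positive transition density. Every stationary law therefore dominates a measure with positive density on the interior. Two distinct stationary laws would yield two mutually singular ones, by the Jordan decomposition of their difference. Hence there is at most one.

Stationarity of (4), applied to $|x|^2$, bounds the second moments of $\rho_\alpha$ uniformly for $\alpha\le1$. Applied to $f_1$, it gives $\mathbb E_{\rho_\alpha}|g^*|^2\le C\alpha$. So the family $\rho_\alpha$ is tight, and its limit points are supported on $\mathcal P$.

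Along a convergent subsequence, use Skorokhod's representation to choose $X_0^\alpha\sim\rho_\alpha$ converging almost surely. Steps 1–3 then produce a stationary solution of (5). This proves that $\nu$ exists and identifies every limit point. $\square$

### Proof of Theorem 3.5

By (7), equation (5) has no drift and has covariance $2A$, where
$$A=\frac B{|\Lambda|\det B}.$$
Put $\varpi=|\Lambda|$. Since $-D\Lambda=B^{-1}$, the matrix $\varpi A=B/\det B$ is the cofactor matrix of $-D\Lambda$. Piola's identity gives $\nabla\cdot(\varpi A)=0$.

On the face $\{\Lambda_i=0\}$, an inward normal is $\nabla\Lambda_i=-B^{-1}\Pi e_i$. The conormal direction $A\nabla\Lambda_i$ is thus a positive multiple of $-\Pi e_i$, which is the reflection direction in (5).

We use the Skorokhod decomposition of symmetric reflecting diffusions [12, 13]. On a bounded Lipschitz domain, let $A\succ0$ and $\varpi>0$ be $C^1$ on the closure. Then there is a stationary process, with marginal density proportional to $\varpi$, that satisfies
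$$dY=\varpi^{-1}\nabla\cdot(\varpi A)\,dt+\sqrt{2A}\,dW+An\,dL.$$
Here $n$ is the inward normal. The process $L$ is continuous and nondecreasing, grows only on the boundary, and does not charge boundary sets of zero surface measure.

The domain $\mathcal D$ is Lipschitz, because it is a $C^3$-diffeomorphic image of a simplex. Its edges have zero surface measure. The two computations above show that $Y$ is a weak solution of (5). By the uniqueness in Theorem 3.4,
$$\nu(du)\propto|\Lambda(u)|\,du.$$

Finally, $\lambda^\top DF(x_\lambda)=0$, so $\lambda$ is normal to the front at $F(x_\lambda)$. The cosine of its angle with $(1,\dots,1)$ is $1/(\sqrt m\,|\lambda|)$. The surface element of the front, as a graph over $\mathcal D$, is therefore $\sqrt m\,|\Lambda(u)|\,du$, which is proportional to $\nu$.

The domain $\mathcal D$, the normal map $\Lambda$ and the matrix $B=-(D\Lambda)^{-1}$ are all determined by the front. Hence so is the limit process. $\square$
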